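# The Cost of Finding a Rulebook Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy is certified under a rulebook when finitely many evaluations, together with a Lipschitz bound on the excess risks, prove that it is optimal up to a tolerance. We ask how many evaluations are needed to find such a proof when one of size $C$ exists. We consider a cube of policies of dimension $d\ge2$, a common tolerance, and a common Lipschitz bound that exceeds the true constants by a fixed factor. Certificates may use this bound but not the nonnegativity of excess risk. For one rule, the worst-case cost is $\Theta(C)$. If there are several rules and one outranks all the others, as in every totally ordered rulebook, we prove that the cost is $\Theta(C^d/\log^{2d-1}C)$. For every other rulebook it is $2^{\Theta(C)}$. The constants do not depend on the number of rules. The upper bounds are attained deterministically without knowledge of $C$. The lower bounds for several rules hold even for randomized algorithms that need not certify their output.

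## I. Introduction

Rulebooks describe control requirements that differ in importance [2]. A merging vehicle, for instance, may rank collision risk above headway and headway above comfort. Wongpiromsarn [1] studies rulebooks whose risks are Lipschitz black boxes and gives a branch-and-bound method that reports a certified optimality gap at each priority level. The evaluations made by such a method serve two purposes: they locate a policy, and they prove that it is good. It is natural to compare their number with the length of the shortest proof.

For a single objective, the two are nearly equal. Hansen, Jaumard and Lu [3] studied this comparison in dimension one. Bachoc, Cesari and Gerchinovitz [4] showed in every dimension that, when the Lipschitz bound is not tight, branch-and-bound is optimal on each instance up to a logarithmic factor. See [5] for recent work in this direction. With priorities, Xue et al. [6] obtain regret bounds for lexicographic Lipschitz bandits in terms of a trade-off parameter, and [7] approximates rulebook-optimal solution sets in graph search under a different notion of tolerance. Gaps between finding and verifying are familiar for abstract search problems [8]. To our knowledge, they have not been studied for prioritized Lipschitz optimization.

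Priorities change the comparison because the policies that must be excluded depend on the policy being certified. Two acceptable policies can have proofs of very different lengths, and the one with the short proof can be hard to locate.

We make three contributions, all under the assumptions of Section III: a cube of dimension $d\ge2$, a common tolerance, a common Lipschitz bound with fixed slack, and certificates based on that bound alone. First, for rulebooks in which one rule outranks all others, we give a deterministic algorithm that finds a certificate in $O(C^d/\log^{2d-1}C)$ evaluations whenever one of size $C$ exists. The bound does not depend on the tolerance, the number of rules, or the priorities among the lower rules. Second, we prove a matching lower bound, including the power of the logarithm, as soon as there are two rules. Third, we show that the cost is exponential in $C$ when no rule outranks all others. As a consequence, extending the priorities to a total order can enlarge the smallest certificate exponentially.

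## II. Preliminaries

A *rulebook* is a finite set of rules $\{1,\dots,m\}$ with a priority preorder [2]. We write $i\succ j$, and say that $j$ is *below* $i$, if $i$ has strictly higher priority. A rule is *maximal* if it is below no other rule. It is a *top rule* if all other rules are below it. A rulebook without a top rule has at least two maximal rules. A top rule, if there is one, is numbered $1$.

Following [1], rule $i$ has a risk-evaluation function $q_i$ on a policy space $\Pi$, a threshold $\gamma_i$, and an excess risk $e_i=[q_i-\gamma_i]_+$. Fix a tolerance $\varepsilon>0$.

**Definition 1.** A policy $y$ *beats* $x$ if the set $I=\{i: e_i(y)<e_i(x)-\varepsilon\}$ is nonempty and every rule $j$ with $e_j(y)>e_j(x)$ is below a member of $I$. A policy that no policy beats is *$\varepsilon$-optimal*.

For a total order $1\succ\dots\succ m$, this is the guarantee of [1, Theorem 1]. Given levels $\overline\alpha_i$, that paper sets $D_0=\Pi$ and $D_i=\{x\in D_{i-1}:e_i(x)\le\overline\alpha_i\}$.

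**Proposition 1.** For a total order, $p$ is $\varepsilon$-optimal if and only if there are levels such that $p\in D_m$ and $\overline\alpha_i-\min_{D_{i-1}}e_i\le\varepsilon$ for all $i$.

*Proof.* Suppose such levels exist and $y$ beats $p$. Let $i$ be the first member of $I$. No earlier rule is worse at $y$, so $y\in D_{i-1}$. But $e_i(y)<\overline\alpha_i-\varepsilon$, a contradiction. For the converse, take $\overline\alpha_i=e_i(p)$. ∎

We write $|\cdot|$ for the Euclidean norm, $\#$ for cardinality, and $\mathbf 1$ for the all-ones vector. Inequalities and Lipschitz bounds for vector functions are understood coordinatewise.

## III. Problem Formulation

One *evaluation* at $x$ returns $e(x)=(e_1(x),\dots,e_m(x))$. We count evaluations and disregard all other computation.

**Assumption 1.** $\Pi=[0,1]^d$ with $d\ge2$, and $e$ is $L$-Lipschitz for a known $L$.

**Assumption 2.** $e$ is in fact $\lambda L$-Lipschitz, for a fixed $\lambda\in(0,1)$.

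Assumption 2 is the slack condition of [4]. Our algorithms need it for their cost bounds but not for correctness, and they do not know $\lambda$. Rescaling the rules covers unequal bounds $L_i$ with tolerances proportional to $L_i$. All implied constants depend only on $d$ and $\lambda$.

**Definition 2.** A finite set $Z\subset\Pi$ is a *certificate* for $p\in Z$ if $p$ is $\varepsilon$-optimal under every $L$-Lipschitz function $\Pi\to\mathbb R^m$ that agrees with $e$ on $Z$. The smallest size of a certificate, over all $p$, is $C(e)$.

Call a deterministic algorithm *certifying* if it returns an evaluated $\varepsilon$-optimal policy for every $L$-Lipschitz input $\Pi\to\mathbb R^m$. Its evaluated points form a certificate, since it runs identically on all inputs that agree there. It therefore makes at least $C(e)$ evaluations.

**Problem 1.** For a given rulebook, determine the least $T(C)$ such that, for every $\varepsilon$, some certifying algorithm makes at most $T(C)$ evaluations on every instance that satisfies Assumptions 1–2 and has $C(e)\le C$.

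**Remark 1.** Definition 2 corresponds to the bounds called *classical* in [1]. The *thresholded* bounds there also use $e_i\ge0$. With that information, a policy satisfying every rule is a certificate of size one, however well it is hidden, so Problem 1 has no finite answer even for $m=1$. The two notions coincide when every $e_i>\varepsilon$ on $\Pi$, because truncating a counterexample at zero then leaves a counterexample. All our hard instances have this property. Remark 2 gives an upper bound for thresholded certificates.

From now on we rescale. Put $n=L/\varepsilon$, $\Pi=[0,n]^d$ and $f(x)=e(x/n)/\varepsilon$, so that the tolerance and the known Lipschitz bound both equal $1$. We assume $n\sqrt d>1$, since otherwise no policy is beaten.

A *level-$j$ box* is a closed dyadic subcube of $\Pi$ of diameter $r_j=n\sqrt d\,2^{-j}$. If $X$ is a set of centers of boxes of one level, $[X]$ denotes the union of those boxes.

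## IV. Finding a Certificate

### A. Margins, Chains and Certificates

Let $P$ be the set of $v\in\mathbb R^m$ such that $I(v)=\{i:v_i<-1\}$ is nonempty and every $j$ with $v_j>0$ is below a member of $I(v)$. Thus $y$ beats $x$ exactly when $f(y)-f(x)\in P$. Define the *margin* and the set of *$t$-rivals* of $x$ by
$$
\mu(x,y)=\inf\{t\in\mathbb R: f(y)-f(x)-t\mathbf 1\in P\},\qquad E(x,t)=\{y\in\Pi:\mu(x,y)\le t\}.
$$
The margin is a scalarization of the type in [9]. Bifunctions satisfying the triangle inequality (ii) below also appear in versions of Ekeland's principle [10].

**Lemma 1.** Write $v=f(y)-f(x)$.

(i) If $y$ beats $x$, then $\mu(x,y)\le0$. If $t>\mu(x,y)$ and $v'\le v-t\mathbf 1$, then $v'\in P$.

(ii) $\mu(x,z)\le\mu(x,y)+\mu(y,z)$.

(iii) $\mu(x,x)=1$, and the margin is a $1$-Lipschitz function of $v$ in the maximum norm. Hence it is $1$-Lipschitz in each of $x$ and $y$.

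(iv) $\mu(x,y)\ge1+\min_iv_i$, and $\mu(x,y)\ge v_i$ for every maximal rule $i$. If there is a top rule, then $\mu(x,y)\le v_1+1$.

*Proof.* Decreasing coordinates preserves membership in $P$. This and the definition of $P$ give (i), (iii) and (iv).

For (ii), it suffices to show that $P$ is closed under addition. Let $v,v'\in P$, and let $A$ be the set of $\succ$-maximal members of $I(v)\cup I(v')$. If $j$ is below no member of $A$, then $v_j\le0$ and $v'_j\le0$. This applies in particular to $j\in A$, so $A\subseteq I(v+v')$. Hence $v+v'\in P$. ∎

For $s\ge0$, an *$s$-chain* is a sequence $x_1,\dots,x_k$ with $\mu(x_a,x_b)\le s$ for all $a<b$. Let $h_s(U)$ be the greatest length of an $s$-chain in $U$, which is zero only if $U=\emptyset$. Lemma 1 gives three properties.

- **(C1)** The points of a $\tfrac12$-chain are pairwise at distance at least $\tfrac12$.
- **(C2)** For $t\ge0$, an $s$-chain ending at $z$, followed by an $s$-chain in $E(z,t)$, is an $(s+t)$-chain.
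- **(C3)** If the boxes of $X$ have diameter at most $\eta$, then $h_s([X])\le h_{s+\eta}(X)$.

**Lemma 2.** A uniform grid of $O(n^{d(d+1)})$ evaluations identifies a grid point $p$ with $\min_\Pi\mu(p,\cdot)>0$.

*Proof.* Let $K=O(n^d)$ bound the size of a $\frac12$-separated subset of $\Pi$. Evaluate all centers at the first level with $r_j\le1/(2K)$. Suppose every center had a center among its $1/(2K)$-rivals. Following $K$ such steps would give a $\frac12$-chain of length $K+1$, contrary to (C1). So some center $p$ has margin above $1/(2K)$ to every center, and hence above $1/(4K)$ to every policy. ∎

The next two lemmas relate certificate size to margins, first from above and then from below.

**Lemma 3.** Let $\kappa>0$ depend only on $d$ and $\lambda$. Let $B_k\subset\Pi$ be finitely many closed balls with radii $R_k\ge0$, and let $b_k\in(0,n]$. Suppose that for every $x\in\Pi$ there is a $k$ with
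$$\mu(p,x)\ge\kappa\,\bigl(b_k+\operatorname{dist}(x,B_k)\bigr).$$
Then $p$ has a certificate of size $O\bigl(\sum_k[(R_k/b_k)^d+\log(2n/b_k)]\bigr)$.

*Proof.* For each $k$ and each $t=2^ib_k\le b_k+n\sqrt d$ with $i\ge0$, take a $(\kappa t/3)$-net of $\{x\in\Pi:\operatorname{dist}(x,B_k)\le2t\}$ with $O((R_k/t)^d+1)$ points. Let $Z$ consist of these nets and $p$. It has the stated size.

Given $x$, take $k$ from the hypothesis and $t$ with $t\le b_k+\operatorname{dist}(x,B_k)\le2t$. Then $\operatorname{dist}(x,Z)\le\kappa t/3<\mu(p,x)/2$. A $1$-Lipschitz $g$ agreeing with $f$ on $Z$ differs from $f$ at $x$ by at most $2\operatorname{dist}(x,Z)$. So the margin from $p$ to $x$ remains positive under $g$. ∎

Let $M_j(p)$ be the number of level-$j$ boxes that meet $E(p,10r_j)$.

**Lemma 4.** Under Assumption 2, if $Z$ is a certificate for $p$, then $\mu(p,\cdot)\ge0$ and $\sum_{j\ge0}M_j(p)=O(\#Z)$.

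*Proof.* Since $p$ is unbeaten, Lemma 1(i) gives $\mu(p,\cdot)\ge0$. The lower envelope
$$g_i(y)=\max_{z\in Z}\bigl(f_i(z)-|y-z|\bigr)$$
is $1$-Lipschitz and agrees with $f$ on $Z$. So $p$ is also unbeaten under $g$, and Lemma 1(i) gives
$$
g(y)\le f(x)-t\mathbf 1\ \Longrightarrow\ t\le\mu(p,x). \tag{1}
$$

Order $Z$ by farthest-first traversal [11]. Let $b(z)$ be the distance from $z$ to its predecessors, with $b=\infty$ for the first point. For every $t>0$, each point of $Z$ is at distance less than $t$ from a point with $b\ge t$.

We charge each counted box to a point of $Z$. Put $r=10r_j$ and $\Lambda=2/(1-\lambda)$. The levels with $r>n/2$ contain $O(1)$ boxes in total, so assume $r\le n/2$. Choose $x$ in the box with $\mu(p,x)\le r$, and let $z\in Z$ be nearest to $x$. Assumption 2 gives $g(x)\le f(x)-(1-\lambda)|x-z|\mathbf 1$. By (1), $|x-z|\le\Lambda r/2$, and therefore $\mu(p,z)\le\Lambda r$. If $\mu(p,z)\ge r/2$, charge the box to $z$.

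Otherwise we claim that some $z'\in Z$ satisfies $r/4\le|z-z'|\le\Lambda r$. Suppose not, and choose $y\in\Pi$ with $|y-z|=r$. For $z'\in Z$,
$$
f_i(z')-|y-z'|\le
\begin{cases}
f_i(z)-r/2,& |z-z'|<r/4,\\
f_i(z)-(1-\lambda)|z-z'|+r\le f_i(z)-r,& |z-z'|>\Lambda r.
\end{cases}
$$
Thus $g(y)\le f(z)-(r/2)\mathbf 1$, which contradicts (1).

Now take $u,u'\in Z$ with $b\ge r/8$, at distance less than $r/8$ from $z$ and $z'$ respectively. They are distinct, and the later one in the ordering has $r/8\le b\le(\Lambda+1)r$. Charge the box to it.

In both cases, the charged point lies within $O(r_j)$ of the box, and its value of either $\mu(p,\cdot)$ or $b$ is $\Theta(r_j)$. Each point is therefore charged at $O(1)$ levels, by $O(1)$ boxes at each. ∎

### B. Halving the Rivals

We seek a policy with no rivals. The main step replaces a candidate by one whose rivals have half the volume and half the chain length, in a weighted average sense. It is repeated many times, so it cannot afford to lose a constant factor. The descent in the following proof is a weak local form of the fact that a digraph without short cycles has a vertex of small out-degree [12].

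**Lemma 5.** Let $w$ and a finite set $X$ be evaluated, and let $0<\sqrt t\le s\le\frac12$. Without further evaluations, one can find $w_0,w_1\in X\cup\{w\}$ with $E(w_i,t)\subseteq E(w,2t)$ such that the sets $X_i=X\cap E(w_i,t)$ satisfy
$$
\#X_0+\#X_1\le(1+2t^{1/4})\,\#X,\qquad h_{s-\sqrt t}(X_0)+h_{s-\sqrt t}(X_1)\le h_s(X).
$$

*Proof.* Put $w_0=w$. If $X_0=\emptyset$, put $w_1=w$. Otherwise let $z_0$ be the last point of a longest $(s-\sqrt t)$-chain in $X_0$, and set $\sigma_l=2^{-l}\sqrt t$. We construct points $z_l\in X_0$ such that the sets $E(z_l,\sigma_l)$ decrease and the numbers
$$N_l=\#\bigl(X_0\cap E(z_l,\sigma_l)\bigr)$$
satisfy $N_{l+1}\le\frac23N_l$.

Given $z_l$, let $Y=X_0\cap E(z_l,\sigma_{l+1})$. If $\#Y\le\frac23N_l$, take $z_{l+1}=z_l$. Otherwise, note that $\mu(x,y)+\mu(y,x)\ge1$, so the relation $\mu\le\sigma_{l+1}$ is asymmetric. Some point of $Y$ therefore has at most $\#Y/2$ of its $\sigma_{l+1}$-rivals in $Y$. Take it as $z_{l+1}$. Lemma 1(ii) gives the required inclusion, and $N_{l+1}\le N_l-\#Y/2\le\frac23N_l$.

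Let $l$ be the last index with $\sigma_l\ge t$, and put $w_1=z_l$. Since $w_1\in X_0$, we have $E(w_1,t)\subseteq E(w,2t)$. Since $2^{-l}<2\sqrt t$,
$$\#(X_0\cap X_1)\le N_l\le2^{-l/2}\,\#X\le2t^{1/4}\,\#X.$$
This proves the first inequality. The second follows from (C2) and $X_1\subseteq E(z_0,\sqrt t)$. ∎

The procedure HALVE$(w,r,X,V,H)$ iterates Lemma 5 on increasingly fine grids. Let $N$ be the least integer with $2^N>4H$, and set
$$\rho_0=r,\qquad s_0=\tfrac15,\qquad \eta_k=\frac r{24}\,2^{-k-(N-k)/4}.$$
For $k=0,\dots,N-1$, it performs three steps.

1. If the boxes of $X$ have diameter above $\eta_k$, subdivide them to the first level with diameter at most $\eta_k$. Replace $X$ by the new centers and evaluate them.
2. Apply Lemma 5 with $t=\rho_k/2$ and $s=s_k$. Replace $(w,X)$ by the pair $(w_i,X_i)$ that minimizes $\operatorname{vol}[X_i]/V+h_{s-\sqrt t}(X_i)/H$.
3. Set $\rho_{k+1}=t-\eta_k$ and $s_{k+1}=s_k-\sqrt t-\eta_k$.

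It then returns $w$.

**Lemma 6.** Suppose that $w$ and $X$ are evaluated, $0<r\le10^{-6}$, $V>0$, $H\ge1$, and
$$E(w,r)\subseteq[X],\qquad \operatorname{vol}[X]\le V,\qquad h_{1/5}([X])\le H. \tag{2}$$
Then HALVE returns an evaluated unbeaten policy after $O(Vr^{-d}H^{d-1})$ evaluations.

*Proof.* Since $\sum_{i\ge1}2^{-i/4}<6$, we have $2^{-k-1}r\le\rho_k\le2^{-k}r$ for all $k\le N$. The total decrease of $s_k$ is less than $4\sqrt r$. So Lemma 5 applies at every iteration.

The inclusion $E(w,\rho_k)\subseteq[X]$ is invariant. Indeed, a point of $E(w_i,\rho_{k+1})$ lies in $E(w,\rho_k)$, hence in a current box. The center of that box lies in $E(w_i,t)$, so the box is retained.

Let $\Phi_k=\operatorname{vol}[X]/V+h_{s_k}([X])/H$ after $k$ iterations, so that $\Phi_0\le2$. Lemma 5 and (C3) give
$$\Phi_{k+1}\le\tfrac12\bigl(1+2(\rho_k/2)^{1/4}\bigr)\Phi_k.$$
The product of the factors in parentheses is at most $\exp(12r^{1/4})\le2$. Thus $\Phi_k\le4\cdot2^{-k}$. At the end, $h_{s_N}([X])\le4H2^{-N}<1$, so $X$ is empty. Hence $E(w,\rho_N)=\emptyset$, and $w$ is unbeaten.

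Iteration $k$ evaluates $O(V2^{-k}\eta_k^{-d})$ centers. The total is
$$O\Bigl(Vr^{-d}\,2^{(d-1)N}\sum_{i\ge1}2^{-(3d/4-1)i}\Bigr),$$
and the series converges because $d\ge2$. ∎

### C. The Algorithm

Suppose there is a top rule. Algorithm 1 first encloses the policies that are nearly optimal for that rule. It then searches a moderately fine grid for a candidate from which HALVE is cheap. The parameter $G$ is a guess of the certificate size. We have not optimized the numerical constants.

> **Algorithm 1: Certification with a top rule**
>
> **Phase 1 (enclose).** Start with the box $\Pi$ at level $0$. At level $j$, evaluate the centers of the current boxes. Discard each box whose center value of $f_1$ exceeds the best value seen by more than $3+r_j$. If $r_j>1$, subdivide the remaining boxes and continue. Otherwise call them $\mathcal O$. If $m=1$, return the best center.
>
> **Phase 2 (locate).** For $G=2^\ell\ge\max\{2^{160},\#\mathcal O\}$ with $\ell$ an integer, in increasing order:
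>
> 1. Subdivide $\mathcal O$ to the first level with diameter $\eta\le G^{-1/4}/8$, and evaluate the set $X$ of centers.
> 2. Let $J=\{j:G^{-1/4}\le r_j\le G^{-1/8}\}$. For each $j\in J$ and each $w\in X$ with $f_1(w)\le\min_Xf_1+2$, put
> $$Y=X\cap E(w,r_j/4),\qquad V=20Gr_j^d/\ell,\qquad H=200G/\ell^2.$$
> 3. If $\operatorname{vol}[Y]\le V$ and $h_{1/4}(Y)\le H$ for some pair $(w,j)$, accept that pair and go to Phase 3.
>
> **Phase 3 (halve).** Return HALVE$(w,r_j/8,Y,V,H)$.

### D. Correctness and Cost

Let $W=\{x:f_1(x)\le\min_\Pi f_1+3\}$.

**Lemma 7.** The boxes of $\mathcal O$ cover $W$. For every policy $p$, Phase 1 retains at most $M_j(p)$ boxes at level $j$. For every accepted pair, the arguments passed to HALVE satisfy the hypotheses of Lemma 6.

*Proof.* A box meeting $W$ is never discarded. In particular, the best value at level $j$ is at most $\min f_1+r_j/2$. Every level of Phase 1 has $r_j>\frac12$. By Lemma 1(iv), a retained center $c$ therefore satisfies
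$$\mu(p,c)\le f_1(c)-\min f_1+1\le4+\tfrac32r_j\le10r_j.$$

For an accepted pair, $f_1(w)\le\min f_1+2+\eta/2$, so Lemma 1(iv) gives $E(w,r_j/8)\subseteq W$. Since $\eta\le r_j/8$, each point of this set lies in a box whose center is in $Y$. By (C3), $h_{1/5}([Y])\le h_{1/4}(Y)\le H$. This proves (2). The conditions on $r$ and $H$ follow from $G\ge2^{160}$. ∎

The next lemma accounts for the logarithms. A short certificate leaves few boxes at a typical scale, which saves one logarithm in $V$. A chain of close rivals occupies separate boxes at logarithmically many coarse scales, and its length is then divided among logarithmically many fine scales. This saves two logarithms in $H$.

**Lemma 8.** If some $p$ satisfies $\mu(p,\cdot)\ge0$ and $\sum_jM_j(p)\le G$, then Phase 2 accepts a pair when run with this $G$.

*Proof.* Since $\ell\ge160$, the set $J$ has at least $\ell/10$ elements. So does the set of levels $i$ with $G^{-1/8}<r_i<\frac12$. Put
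$$k_j=h_{1/4+r_j}\bigl(E(p,r_j)\bigr),$$
which is nonincreasing in $j$. For $j\in J$, property (C1) shows that the points of a chain counted by $k_j$ occupy distinct boxes at each such level $i$. All these boxes are counted by $M_i(p)$. Hence $k_j\le10G/\ell$, and
$$\sum_{j\in J}\Bigl(\frac{M_j(p)}G+\frac{\ell\,(k_j-k_{j+1})}{10G}\Bigr)\le2.$$
Some $j\in J$ therefore satisfies
$$M_j(p)\le20G/\ell,\qquad k_j-k_{j+1}\le200G/\ell^2. \tag{3}$$

Let $z$ be the last point of a longest $(\frac14+r_{j+1})$-chain in $E(p,r_{j+1})$. If that set is empty, let $z=p$. In either case $E(z,r_{j+1})\subseteq E(p,r_j)$. By (C2) and (3),
$$\operatorname{vol}E(z,r_{j+1})\le M_j(p)r_j^d\le V,\qquad h_{1/4}\bigl(E(z,r_{j+1})\bigr)\le k_j-k_{j+1}\le H.$$

Lemma 1(iv) gives $f_1(p)\le\min f_1+1$ and $f_1(z)\le f_1(p)+r_{j+1}$. Thus $z\in W$, and some $w\in X$ is within $\eta/2$ of $z$. This $w$ has $f_1(w)\le\min f_1+2$, so the pair $(w,j)$ is examined. Its set $Y$ satisfies
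$$[Y]\subseteq E(z,r_j/4+\eta)\subseteq E(z,r_{j+1}),$$
so it passes both tests. ∎

**Theorem 1.** Under Assumption 1, there is a certifying algorithm with the following cost on every instance that satisfies Assumption 2 and has a certificate of size at most $C$, where $C\ge2$:

(a) $O(C)$ if $m=1$;

(b) $O(C^d/\log^{2d-1}C)$ if there is a top rule;

(c) $2^{O(C)}$ for any rulebook.

The algorithm does not know $C$ or $\lambda$.

*Proof.* For (a) and (b), use Algorithm 1. When $m=1$, its output is within $\frac12$ of the minimum. When $m\ge2$, the policy of Lemma 2 has $\sum_jM_j(p)<\infty$, so Phase 2 terminates on every $1$-Lipschitz input by Lemma 8. Lemmas 6 and 7 then show that the algorithm is certifying.

Now let $p$ have a certificate of size at most $C$. By Lemmas 4 and 7, Phase 1 costs $O(C)$ and $\#\mathcal O=O(C)$. This proves (a). By Lemma 8, Phase 2 stops with $G=O(C)$, after $O(C^{1+d/4})$ evaluations in total. Phase 3 costs
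$$O\bigl((G/\ell)\,(G/\ell^2)^{d-1}\bigr)=O\bigl(C^d/\log^{2d-1}C\bigr).$$
Since $1+d/4<d$, this proves (b).

For (c), use the grid of Lemma 2. Because $\mu(p,p)=1$, we have $M_j(p)\ge1$ whenever $r_j\ge1$. Lemma 4 then gives $n\le2^{O(C)}$. ∎

Part (a) is the single-objective baseline in the line of [3]–[5], included for comparison.

**Remark 2.** Suppose the top rule alone has a certificate of size $C_1$. Phase 1 then costs $O(C_1)$. By (C1), its boxes and best center satisfy (2) with $r=10^{-6}$ and $V,H=O(C_1)$. Calling HALVE at once thus certifies the whole rulebook in $O(C_1^d)$ evaluations. If $\min e_1>\varepsilon$, every thresholded certificate for the rulebook is a certificate for the top rule alone. In that case the exponent $d$ holds for thresholded certificates too.

## V. Lower Bounds

In both constructions, two rules vary and all others are constant. Adding constants to $f$ changes no margins, so we may arrange that every $e_i>\varepsilon$. The instances then arise from deterministic violations with zero thresholds. We translate $\Pi$ as convenient and write $x^{(1)}$ for the first coordinate of $x$.

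We use the standard hiding argument [13] in the following form.

**Lemma 9.** Let $f^0$ be a fixed function, $f$ a random instance, and $\Omega$ a random set. Suppose that $f=f^0$ outside $\Omega$, that every policy outside $\Omega$ is beaten under $f$, and that $\Pr(x\in\Omega)\le\theta$ for every fixed $x$. Then a randomized algorithm with at most $T$ evaluations returns an unbeaten policy with probability at most $(T+1)\theta$.

*Proof.* Fix the algorithm's random choices and run it on $f^0$. If $\Omega$ contains neither its output nor any evaluated point, the run on $f$ is identical and its output is beaten. Apply the union bound. ∎

### A. Rulebooks with a Top Rule

**Theorem 2.** Fix $d\ge2$, $\lambda\in(0,1)$, and a rulebook with a top rule and $m\ge2$. For every sufficiently large $C$, there are a tolerance and a random instance with two properties.

- The instance always satisfies Assumptions 1–2 and has a certificate of size at most $C$.
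- Every randomized algorithm that returns an $\varepsilon$-optimal policy with probability at least $\frac12$ needs $\Omega(C^d/\log^{2d-1}C)$ evaluations.

*Proof.* The instance is a row of plateaus. Each plateau that is competitive for the top rule is beaten by a narrow dip hidden in the next one.

*Construction.* Let $Q$ be large, $S=\ln Q$ and $u=S^{1/d}$. Set $a_0=a_1=1/Q$ and $R_0=1$. For $k\ge1$, set
$$R_k=\min\{1,ua_k\},\qquad a_{k+1}=a_k+R_k/Q.$$
Let $K$ be the first index with $a_K>1$. The sequence grows by the factor $1+u/Q$ until it reaches $1/u$, and in steps of $1/Q$ afterwards. Hence $K=O(QS^{1-1/d})$. Since $R_k$ is nondecreasing for $k\ge1$ and $u\le Q/2$,
$$a_k/2\le a_k-R_k/Q\le a_{k-1}\qquad(k\ge1). \tag{4}$$

For $0\le k\le K$, let $B_k$ be the ball of radius $R_k$ centered at $(4k/\lambda,0,\dots,0)$. Take a cube $\Pi$ of side $n=O(K)$ containing these balls. Choose $y_k$ uniformly in the concentric ball of radius $R_k/2$. Define
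$$
\begin{aligned}
f_1^0(x)&=\min_k\{a_k+\lambda\operatorname{dist}(x,B_k)\},\\
f_1(x)&=f_1^0(x)-\sum_k\bigl[R_k/Q-\lambda|x-y_k|\bigr]_+,\\
f_2(x)&=f_2^0(x)=-\lambda\,[x^{(1)}-1]_+.
\end{aligned}
$$
On $B_k$, the minimum defining $f_1^0$ equals $a_k\le2$, because every other term exceeds $2$. For large $Q$, the $k$th dip is supported in $B_k$. Thus $f$ is $\lambda$-Lipschitz. At $p=y_0$, we have $f_1(p)=f_2(p)=0$.

*The policy $p$ has a short certificate.* Given $x$, let $k$ attain the minimum in $f_1^0(x)$, and put $t=\lambda\operatorname{dist}(x,B_k)$. If $k\ge1$, Lemma 1(iv) and (4) give
$$\mu(p,x)\ge f_1(x)\ge a_k/2+t.$$
If $k=0$, then $f_1(x)\ge t$ and $f_2(x)\ge-t$. Lemma 1(iv) now gives
$$\mu(p,x)\ge\max\{t,1-t\}\ge\tfrac14+\tfrac t2.$$

Apply Lemma 3 with $\kappa=\lambda/2$, $b_0=\frac12$, and $b_k=a_k$ for $k\ge1$. Each ball contributes $O(S)$, since $(R_k/a_k)^d\le S$ for $k\ge1$ and $\log(2n/b_k)=O(S)$. So $p$ has a certificate of size
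$$O(KS)=O(QS^{2-1/d}). \tag{5}$$

*Every unbeaten policy is hidden.* Let $\Omega$ be the union of the supports of the dips, and let $x\notin\Omega$. If $f_1(x)>1$, then $p$ beats $x$. Otherwise the minimizing index satisfies $k<K$ and $\operatorname{dist}(x,B_k)\le1/\lambda$. By (4), $f_1(y_{k+1})\le a_k\le f_1(x)$. Moreover,
$$f_2(x)\ge-4k-1,\qquad f_2(y_{k+1})\le-4k-4+\tfrac32\lambda<-4k-2.$$
So $y_{k+1}$ beats $x$.

A fixed point belongs to at most one $B_k$, and hence lies in $\Omega$ with probability at most $(2/(\lambda Q))^d$. By Lemma 9, the number of evaluations must be at least a constant times $Q^d$. Take $Q=cC/\log^{2-1/d}C$, with $c$ small enough that the size in (5) is at most $C$. ∎

### B. Rulebooks without a Top Rule

**Theorem 3.** For a rulebook without a top rule, the statement of Theorem 2 holds with the lower bound $2^{\Omega(C)}$.

*Proof.* Let rules $1$ and $2$ be maximal. Let $Q$ be a large integer and $\beta=\lambda/3$. For $1\le k\le Q$, let $B_k$ be the ball of radius $Q$ centered at $(4Qk,0,\dots,0)$. Take a cube $\Pi$ of side $O(Q^2)$ containing these balls. Let $\tau:\mathbb R\to\mathbb R$ be $1$-Lipschitz and equal to $2Qk$ on $[4Qk-Q,4Qk+Q]$ for each $k$. With $t(x)=\operatorname{dist}(x,\bigcup_kB_k)$, put
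$$f_1^0(x)=\beta\tau(x^{(1)})+2\beta t(x),\qquad f_2^0(x)=-\beta\tau(x^{(1)})+2\beta t(x).$$

Choose $k^*$ uniformly, and let $p$ be the center of $B_{k^*}$. For $k\ne k^*$, choose $y_k$ uniformly in the ball of radius $Q/2$ concentric with $B_k$. For $i=1,2$, set $f_i=f_i^0-\omega$, where
$$\omega(x)=2\beta\bigl[Q-|x-p|\bigr]_++\sum_{k\ne k^*}\bigl[2-2\beta|x-y_k|\bigr]_+.$$
For $\beta Q\ge2$, each term is supported in its own ball, and $f$ is $\lambda$-Lipschitz.

By Lemma 1(iv),
$$\mu(p,x)\ge\beta\,|\tau(x^{(1)})-\tau(p^{(1)})|+2\beta t(x)-\omega(x)+2\beta Q.$$
On $B_{k^*}$, the right side equals $2\beta|x-p|$. Elsewhere, $\omega\le2\le\beta Q$. If $B_k$ is the ball nearest to $x$, the right side is then at least
$$\beta\bigl(2Q|k-k^*|+t(x)+Q\bigr)\ge\tfrac\beta2\,|x-p|.$$
Together with $\mu(p,x)\ge1-|x-p|$, this gives $\mu(p,x)\ge\frac\beta6(1+|x-p|)$. Lemma 3, applied to the single ball $\{p\}$, yields a certificate of size $O(\log Q)$.

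Let $\Omega$ be the support of $\omega$. At a point outside $\Omega$, both risks are at least the values of $f^0$ on the nearest ball. The bottom of the dip in that ball improves both by at least $2$, so it beats the point. A fixed point lies in $\Omega$ with probability at most $1/Q+(2/(\beta Q))^d=O(1/Q)$. Apply Lemma 9 with $Q=\lfloor2^{cC}\rfloor$ for a small constant $c$. ∎

### C. The Classification

**Theorem 4.** Under Assumptions 1–2, as $C\to\infty$,
$$
T(C)=\begin{cases}
\Theta(C),& m=1,\\
\Theta\bigl(C^d/\log^{2d-1}C\bigr),& m\ge2\text{ and there is a top rule},\\
2^{\Theta(C)},&\text{there is no top rule}.
\end{cases}
$$
The constants depend only on $d$ and $\lambda$.

*Proof.* Theorems 1–3 give every bound except the lower bound for $m=1$. For that case, a constant function has smallest certificate size $\Theta(n^d)$ by Lemmas 3 and 4. ∎

**Corollary 1.** Extend the strict priorities of a rulebook without a top rule to any total order. For every sufficiently large $C$, there are a tolerance and an instance satisfying Assumptions 1–2 that has a certificate of size at most $C$ for the original rulebook, while every certificate for the total order has size $2^{\Omega(C)}$.

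*Proof.* A policy unbeaten under the total order is unbeaten under the original priorities. Suppose all instances in Theorem 3 had certificates of size at most $C'$ for the total order. Theorem 1(b) would then solve them all in $O(C'^d)$ evaluations, which forces $C'\ge2^{\Omega(C)}$. ∎

## VI. Conclusions and Future Work

Under Assumptions 1–2, and for certificates that rely only on the Lipschitz bound, we determined the worst-case cost of finding a certificate in terms of the size of the smallest one. The near equality of finding and verifying, known for one objective, fails as soon as there is a second rule. A top rule keeps the gap polynomial, with exact order $C^d/\log^{2d-1}C$, and adding rules below it does not change this order. Without a top rule, the gap is exponential.

Three questions remain. The proof of Lemma 6 needs $d\ge2$, so we have not determined the cost for a scalar policy parameter under a top rule. We have not treated tolerances whose ratios to the Lipschitz bounds differ widely among rules. Finally, our results concern evaluations only. Algorithm 1 computes longest chains and has very large constants, and it would be useful to attain the same order with a practical branch-and-bound method.

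## References

[1] T. Wongpiromsarn, "Risk-aware optimal control with rulebooks," arXiv:2609.05199, 2026.

[2] A. Censi, K. Slutsky, T. Wongpiromsarn, D. Yershov, S. Pendleton, J. Fu, and E. Frazzoli, "Liability, ethics, and culture-aware behavior specification using rulebooks," in *Proc. ICRA*, 2019.

[3] P. Hansen, B. Jaumard, and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm," *Mathematics of Operations Research*, vol. 16, 1991.

[4] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," in *Proc. NeurIPS*, 2021. arXiv:2102.01977.

[5] R. Zhao, "The instance-dependent price of certified Lipschitz optimization," arXiv:2612.00986, 2026.

[6] B. Xue, J. Cheng, F. Liu, Y. Wang, L. Zhang, and Q. Zhang, "Lexicographic Lipschitz bandits: New algorithms and a lower bound," *Journal of Machine Learning Research*, vol. 26, no. 223, 2025.

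[7] O. Muhammetkulyyev, O. Salzman, and T. Wongpiromsarn, "Approximate multi-objective search under rulebooks," arXiv:2608.04398, 2026.

[8] L. Lovász, M. Naor, I. Newman, and A. Wigderson, "Search problems in the decision tree model," *SIAM Journal on Discrete Mathematics*, vol. 8, 1995.

[9] C. Gerth and P. Weidner, "Nonconvex separation theorems and some applications in vector optimization," *Journal of Optimization Theory and Applications*, vol. 67, 1990.

[10] W. Oettli and M. Théra, "Equivalents of Ekeland's principle," *Bulletin of the Australian Mathematical Society*, vol. 48, 1993.

[11] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, 1985.

[12] V. Chvátal and E. Szemerédi, "Short cycles in directed graphs," *Journal of Combinatorial Theory, Series B*, vol. 35, 1983.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
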